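\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\hat{\bm w}}
\newcommand{\ws}{\bm w^*}
\newcommand{\wt}{\tilde{\bm w}}
\newcommand{\wb}{\bar{\bm w}}
\newcommand{\gh}{\hat{\bm g}}
\newcommand{\diam}{\operatorname{diam}}

\title{Rate-Optimal Secure Approximation Guarantee\\for Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cryptographically private empirical risk minimization, a non-linear loss is usually replaced by a surrogate, so the result is only approximate. The secure approximation guarantee (SAG) of Takada et al.\ encloses the true solution in a ball computed from lower and upper surrogates. Surrogates with gap $\varepsilon$ give a radius of order $\sqrt\varepsilon$. We prove a stronger deterministic guarantee, which contains SAG as a special case and certifies that the surrogate errors of different instances cancel. It is valid for every data set. For $n$ independent instances with a regular score distribution, its expected radius at the surrogate solution is $O(\min\{\sqrt\varepsilon,\ \varepsilon+\varepsilon^{1/4}n^{-1/2}\})$, with no logarithmic factor and no explicit dependence on the dimension. We show that this rate is optimal, and that no method which bounds the errors instance by instance can improve on $\sqrt\varepsilon$. We also determine the optimal rate for losses of every higher order of smoothness, and give a secure two-party protocol.
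\end{abstract}

\section{Introduction}

Suppose that two institutions hold different features of the same people and wish to fit a joint model without disclosing their records. Secure multi-party computation makes this possible, but logarithms and exponentials are expensive to evaluate on encrypted values. The parties therefore minimize a surrogate of the empirical risk. Since neither can inspect the pooled data, they need a computable guarantee on how far their model is from the true one.

Takada, Hanada, Yamada, Sakuma and Takeuchi \cite{takada} gave such a guarantee, called the \emph{secure approximation guarantee (SAG)}. Their main theorem takes any approximate solution, together with surrogates that enclose the loss, and returns a ball containing the true solution. Piecewise-linear surrogates with $K$ pieces have a gap of order $K^{-2}$. The radius involves the square root of the gap, so it is of order $K^{-1}$ however large the data set is.

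The goal of this paper is to find the smallest radius that such surrogates can certify. Our starting point is that all instances use the \emph{same} scalar loss. The derivative of the surrogate error can be as large as $K^{-1}$, but its integral over any interval is $O(K^{-2})$. Hence the gradient errors must largely cancel when the scores of the instances are well spread. We show that this cancellation can be certified from the sorted scores, without evaluating the true loss and without any probability of failure.

We make three contributions. First, we prove a deterministic guarantee that includes the theorem of \cite{takada} (Theorem~\ref{th:ball}). Second, we bound its radius on random data and prove a matching lower bound for all methods (Theorems~\ref{th:rate} and~\ref{th:lower}). Third, we show how to compute it securely (Theorem~\ref{th:secure}). Table~\ref{tab} summarizes the rates. The radius shrinks by the factor $K^{-1}+\sqrt{K/n}$. In particular, when $n\ge K^3$, surrogates with $K$ pieces certify a radius for which SAG needs on the order of $K^2$ pieces.

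\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}\hline
Loss & Gap $\varepsilon$ & Best instance-wise bound & This paper (optimal)\\\hline
Convex, Lipschitz & $K^{-2}$ & $K^{-1}$, attained in \cite{takada} & $K^{-2}+(nK)^{-1/2}$\\
Also $k\ge2$ Lipschitz derivatives & $K^{-k-1}$ & $K^{-k}$ & $K^{-k-1}+K^{-k+1/2}n^{-1/2}$\\\hline
\end{tabular}
\caption{Worst-case order of the expected radius for $n\ge K$, under the conditions of \S\ref{sec:rate}.}
\label{tab}
\end{table}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\one\{\cdot\}$ for an indicator and $|I|$ for the length of an interval. The one-sided derivatives of a convex function $f$ are $f'_-$ and $f'_+$, and $(x)_+=\max\{x,0\}$.

\section{Preliminaries}

\subsection{Problem statement}

\paragraph{Empirical risk minimization (ERM)}
For $\lambda>0$, the \emph{true solution} $\ws\in\RR^d$ is the minimizer of
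\begin{equation}\label{eq:erm}
P(\bm w)=\frac\lambda2\|\bm w\|^2+\frac1n\sum_{i\in[n]}\big\{u_i(s_i(\bm w))+\bm c_i^\top\bm w\big\},
\qquad s_i(\bm w)=\bm z_i^\top\bm w+b_i .
\end{equation}
Each $u_i:\RR\to\RR$ is convex, and $\zeta_i=(\bm z_i,b_i,\bm c_i)$ is determined by the training instance $(\bm x_i,y_i)$. We call $s_i(\bm w)$ its \emph{score}. Any convex loss $\ell(y_i,\bm x_i^\top\bm w)$ is covered by taking $u_i=\ell(y_i,\cdot)$ and $\zeta_i=(\bm x_i,0,\bm 0)$.

In the usual models a single function $u$ serves all instances. Logistic regression has $u(s)=\log(1+e^{-s})$ and $\bm z=y\bm x$. Poisson regression has $u(s)=e^s$, $\bm z=\bm x$ and $\bm c=-y\bm x$. Exponential regression has $u(s)=e^s$, $\bm z=-\bm x$ and $b=\log y$. The hinge, Huber and quantile losses are also of this form.

\paragraph{Surrogate losses}
Let $\mathcal W$ be a bounded set containing $\ws$, and let $T$ be a public number such that $|s_i(\bm w)|<T$ on $\mathcal W$. We are given convex functions $\phi_i,\psi_i:\RR\to\RR$ with
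\[
\phi_i\le u_i\le\psi_i\quad\text{on }[-3T,3T].
\]
This is the hypothesis of \cite{takada}, apart from a margin around the range of the scores. Only one grid cell of the margin on each side is used.

\subsection{Cryptographically secure computation}\label{sec:crypto}

We use the two-party semi-honest model and the tools of \cite{takada}. Numbers are scaled to integers and encrypted with the Paillier cryptosystem \cite{paillier}, so linear combinations with public coefficients need no interaction. There are secure protocols that turn encryptions of $a$ and $b$ into an encryption of $ab$ \cite{nissim} or of $\one\{a<b\}$ \cite{veugen}. By sequential composition \cite{canetti}, a data-independent sequence of these operations is secure.

\subsection{Related works}\label{sec:related}

The closest work is \cite{takada}, which replaced a probabilistic bound of Nardi et al.\ \cite{nardi} with a deterministic one inspired by safe screening. Regions from that literature include the duality-gap ball \cite{ndiaye} and the RYU ball of Tran et al.\ \cite{tran}, which recovers or improves the earlier safe balls. Kuchibhotla \cite{kuchi} gives deterministic bounds from the exact gradient and Hessian. For encrypted training with polynomial surrogates, Zhou et al.\ \cite{zhou} bound the distance to the true solution by a quantity at least linear in a uniform bound on the gradient error. Bounja et al.\ \cite{bounja} find exact worst-case guarantees for surrogate minimizers of general objectives, without the structure \eqref{eq:erm}.

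We call a guarantee \emph{instance-wise} if it stays valid when each instance has its own loss, chosen freely among those compatible with the available information. SAG is instance-wise. So is any of the above bounds when the unavailable loss values, conjugate values or derivatives are enclosed separately for each instance. Theorem~\ref{th:lower} gives a limit for all such guarantees, which ours overcomes.

We borrow several tools. Lemma~\ref{le:cell} is a vector form of Koksma's inequality \cite{kuipers}. Lemma~\ref{le:moment} builds on the stability of regularized ERM \cite{bousquet} and on the leave-out second-moment argument of Feldman and Vondr\'ak \cite{feldman}. Terms of the shape $h^2+\sqrt{h/n}$ also occur in smoothed quantile regression \cite{fernandes}. There they describe the stochastic behavior of a specified estimator, whereas we need a computable bound that holds for all compatible losses at once. Sorting followed by scanning is a standard device in secure computation \cite{huang}.

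\section{Secure approximation guarantee with error cancellation}

\subsection{Bounds on the true solution}

Fix an approximate solution $\wh\in\mathcal W$. Put $s_i=s_i(\wh)$, choose any subgradients $a_i\in\partial\phi_i(s_i)$, and let
\[
\gh=\lambda\wh+\frac1n\sum_{i\in[n]}(a_i\bm z_i+\bm c_i).
\]
For an integer $K\ge1$, define the grid $t_j=-T+jh$ with $h=2T/K$, and the cells $I_j=[t_{j-1},t_j)$. The grid need not match any breakpoints of the surrogates.

A \emph{group} $\mathcal G\subseteq[n]$ is a set of instances with a common triple $(u,\phi,\psi)$. For each $j$, list the $n_j$ instances of $\mathcal G$ with $s_i\in I_j$ as $(1),\dots,(n_j)$ in increasing order of $s_i$, breaking ties in increasing order of $a_i$. Define
\[
\bm M_{j,l}=\frac1n\sum_{i=1}^{l}\bm z_{(i)},\qquad
\bm S_j=\bm M_{j,n_j},\qquad
B_j=\max_{l\in[n_j]}\ \max_{l'\in\{l-1,l\}}\Big\|\bm M_{j,l'}-\frac{s_{(l)}-t_{j-1}}h\bm S_j\Big\| .
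\]
Empty cells, including $I_0$ and $I_{K+1}$, have $\bm S_j=\bm0$ and $B_j=0$. Thus $\bm S_j$ is a histogram of the feature vectors, and $B_j$ measures how unevenly they are placed within a cell. The surrogates determine the public non-negative weights
\begin{equation}\label{eq:weights}
\gamma_j=\psi(t_j)-\phi(t_j),\qquad
\omega_j=\frac2h\big\{\psi(t_{j+1})-\phi(t_j)-\phi(t_{j-1})+\psi(t_{j-2})\big\}.
\end{equation}
If $u$ and $\phi$ are continuously differentiable, $\omega_j$ may instead be any upper bound on the total variation of $(u-\phi)'$ on $[t_{j-1},t_j]$. The \emph{discrepancy} of the group is
\[
D(\mathcal G)=\sum_{j=0}^K\frac{\gamma_j}h\|\bm S_{j+1}-\bm S_j\|+\sum_{j=1}^K\omega_jB_j .
\]
The next theorem shows that the discrepancy can take the place of the surrogate gaps.

\begin{theo}\label{th:ball}
Take any family of disjoint groups. Let $D$ be the sum of their discrepancies, and let $\Gamma$ be the sum of $(\psi_i(s_i)-\phi_i(s_i))/n$ over the instances in no group. Then $\|\ws-\bm m(\wh)\|\le r(\wh)$, where
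\[
\bm m(\wh)=\wh-\frac{\gh}{2\lambda},\qquad
r(\wh)=\frac D{2\lambda}+\sqrt{\Big(\frac{\|\gh\|+D}{2\lambda}\Big)^2+\frac\Gamma\lambda}.
\]
\end{theo}

\begin{coro}\label{co:score}
For every $\bm\eta\in\RR^d$, the value $\bm\eta^\top\ws$ lies between $\bm\eta^\top\bm m(\wh)-\|\bm\eta\|r(\wh)$ and $\bm\eta^\top\bm m(\wh)+\|\bm\eta\|r(\wh)$.
\end{coro}

All proofs are in the Appendix. With no groups, Theorem~\ref{th:ball} is exactly Theorem~1 of \cite{takada}. If every instance is in a group, then
\begin{equation}\label{eq:r}
r(\wh)=\frac{\|\gh\|}{2\lambda}+\frac D\lambda .
\end{equation}
The two balls have the same center. Taking the smaller radius therefore gives intervals for predictions and coefficients that are never wider than those of SAG.

\subsection{Size of the bounds}\label{sec:rate}

Theorem~\ref{th:ball} needs no statistical assumption. We introduce assumptions only to measure its radius. Let $\mathcal C_1$ be the class of convex $L$-Lipschitz functions on $\RR$, which may be non-differentiable. For $k\ge2$, let $\mathcal C_k$ consist of the members of $\mathcal C_1$ whose first $k$ derivatives exist and are $L$-Lipschitz. A loss such as $e^s$ can be modified outside a bounded interval containing the true scores without changing $\ws$.

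\begin{description}
\item[(A1)] All instances form one group, with non-random $u,\phi\in\mathcal C_k$ and $\psi$, and $\psi-\phi\le\varepsilon:=C_0K^{-k-1}$ on $[-3T,3T]$.
\item[(A2)] The $\zeta_i$ are independent copies of $\zeta=(\bm z,b,\bm c)$, and $\|\bm z\|,|b|,\|\bm c\|\le R$. The set $\mathcal W$ is the ball of radius $(L+1)R/\lambda$ about the origin.
\item[(A3)] Let $\bm w_0$ minimize $\EE P$, and let $\mathcal N$ be the closed ball of radius $\rho>0$ about $\bm w_0$. For each $\bm w\in\mathcal N$, the score $s(\bm w)=\bm z^\top\bm w+b$ has a density bounded by $A$, and the vector measure $I\mapsto\EE[\bm z\one\{s(\bm w)\in I\}]$ has an $A$-Lipschitz density $\bm p_{\bm w}:\RR\to\RR^d$.
\end{description}

For $k=1$, tangents and chords with $K$ suitably placed pieces give the gap in (A1) \cite{rote}. Condition (A3) holds if $b=0$, $\bm w_0\ne\bm0$ and $\bm z$ has a Lipschitz density, as one sees by integrating over hyperplanes. It also holds for arbitrary bounded features if the conditional density of $b$ given $\bm z$ is uniformly bounded and Lipschitz.

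We use the weights \eqref{eq:weights} when $k=1$. When $k\ge2$ we use $\omega_j=C_k(\varepsilon/h+2Lh^k)$. This choice is valid by the interpolation inequality
\[
\|f''\|_\infty\le C_k\big(h^{-2}\|f\|_\infty+h^{k-1}\|f^{(k+1)}\|_\infty\big)
\]
on an interval of length $h$ \cite[Ch.~2]{devore}, applied to $f=u-\phi$.

Let $\wt$ be the \emph{surrogate solution}, which minimizes \eqref{eq:erm} with $\phi$ in place of $u$. Both $\wt$ and $\ws$ lie in $\mathcal W$. Put
\[
\varrho_k(n,K)=K^{-k}\min\big\{1,\ K^{-1}+\sqrt{K/n}\big\}.
\]

\begin{theo}\label{th:rate}
Assume (A1)--(A3) and $n\ge K$. There is a random variable $\Xi\ge0$ with $\EE\,\Xi\le C\varrho_k(n,K)$ such that the radius \eqref{eq:r} satisfies
\[
\tfrac12\|\wh-\ws\|\ \le\ r(\wh)\ \le\ C\min\{\|\wh-\ws\|,\|\wh-\wt\|\}+\Xi
\]
simultaneously for all $\wh\in\mathcal W$ and all choices of subgradients. In particular, $\EE\,r(\wt)\le C\varrho_k(n,K)$. The constant $C$ depends only on $k,\lambda,L,R,T,A,\rho$ and $C_0$.
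\end{theo}

The approximate solution may thus come from any algorithm run on the same data. Up to the term $\Xi$, the radius is within a constant factor of its actual error.

The rate $\varrho_k$ is also attained when $n<K$. Take $\wh=\wt$ and subgradients with $\gh=\bm0$. For $k=1$, using no groups gives $r\le\sqrt{\varepsilon/\lambda}=O(K^{-1})$. For $k\ge2$, using one group gives $D\le2R(\varepsilon/h+\max_j\omega_j)=O(K^{-k})$. Substituting $K\asymp\varepsilon^{-1/2}$ in $\varrho_1$ yields the rate in the abstract.

\subsection{Optimality of the bounds}

Suppose that the available information confines the loss to a set $\mathcal U$. Given the data, let $\mathcal S(\mathcal U)$ be the set of solutions of \eqref{eq:erm} as a common loss ranges over $\mathcal U$. Let $\mathcal S_{\rm ind}(\mathcal U)$ be the set obtained when each $u_i$ ranges over $\mathcal U$ separately. Whatever its shape or cost, a valid region must contain $\mathcal S(\mathcal U)$, and an instance-wise region must contain $\mathcal S_{\rm ind}(\mathcal U)$.

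\begin{theo}\label{th:lower}
For every $k\ge1$ and $\lambda>0$ there are positive constants $L,R,A,c_0$ with the following property for all $n,K\ge1$. In each case below, some distribution with $d=1$ satisfies (A2), (A3) and
\[
\EE\diam\mathcal S(\mathcal U)\ge c_0\,\varrho_k(n,K),\qquad
\EE\diam\mathcal S_{\rm ind}(\mathcal U)\ge c_0K^{-k}.
\]
\begin{enumerate}
\item[(a)] $k=1$ and $\mathcal U=\{u\in\mathcal C_1:\phi\le u\le\psi\text{ on }[-3T,3T]\}$, where $T\ge1$ and $\phi,\psi$ are any surrogates of $\log(1+e^{-s})$ such that $\psi$ is piecewise linear with at most $K$ pieces.
\item[(b)] An arbitrary partition of $\mathcal C_k$ into at most $2^K$ classes is given, and $\mathcal U$ is a suitable one of these classes.
\end{enumerate}
\end{theo}

Case (a) covers the surrogates of \cite{takada}, with any placement of the breakpoints. Case (b) covers every way of describing a loss by $K$ bits, such as a table of its derivative or the coefficients of a polynomial.

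Our guarantee matches the lower bound in case (b) as well. On a bounded interval and modulo additive constants, $\mathcal C_k$ can be covered by $\exp(O(\varepsilon^{-1/(k+1)}))$ uniform balls of radius $\varepsilon/2$ with centers in $\mathcal C_k$; see \cite{bronshtein} for $k=1$ and \cite{kt} for $k\ge2$. Shifting a center down and up by $\varepsilon/2$ gives $\phi$ and $\psi$. So for large enough $C_0$, surrogates satisfying (A1) can be specified by $K$ bits, up to an additive constant that affects neither $\ws$ nor the ball. Hence $\varrho_k(n,K)$ is the minimax order of the certifiable radius.

\section{Implementation with secure sorting}

The new quantities $\bm S_j$ and $B_j$ depend on the order of the scores, which must remain private. We obtain them with a sorting network.

\begin{theo}\label{th:secure}
Let all instances form one group, and let $\phi$ be a public piecewise polynomial of bounded degree with at most $K$ pieces. Suppose that $\wh$ and the $\zeta_i$ are held in encrypted form, and that they and the public parameters are $n_{\rm bit}$-bit fixed-point numbers. The parties can securely compute encryptions of $\bm m(\wh)$ and of the radius \eqref{eq:r}, with each norm rounded upward, using
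\[
O\big(nK+(n+K)\log^2(n+K)+Kn_{\rm bit}\big)
\]
comparisons and $O\big(d(n+K)\log^2(n+K)+Kn_{\rm bit}\big)$ multiplications.
\end{theo}

The $nK$ comparisons evaluate the surrogate and are also performed in \cite{takada}. The additional work is nearly linear in $n+K$. The intervals of Corollary~\ref{co:score} can then be computed with the same primitives and decrypted for the intended recipient.

\section{Conclusions}

The square root in the SAG radius comes from treating instances separately. A discrepancy of the sorted scores reduces the radius to the optimal order while keeping the guarantee deterministic and securely computable.

The improved rate requires an accurate approximate solution, more instances than cells, and well-spread scores. Without these conditions the ball is still valid, but it may be no smaller than that of SAG. Optimality holds for piecewise-linear surrogates and in the worst case over each class $\mathcal C_k$. It does not prevent one from reducing $\varepsilon$ itself by using high-degree polynomials for a particular analytic loss. We have not optimized the constants or run experiments.

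\section*{Appendix}

\subsection*{Proofs of Theorem~\ref{th:ball} and Corollary~\ref{co:score} (validity of the ball)}

We begin with an estimate for one cell of one group.

\begin{lemm}\label{le:cell}
Let $f:\RR\to\RR$ be convex, and let $d_l\in\partial f(s_{(l)})$, $l\in[n_j]$, be non-decreasing in $l$. Then
\[
\Big\|\frac1n\sum_{l\in[n_j]}d_l\bm z_{(l)}-\frac{f(t_j)-f(t_{j-1})}h\bm S_j\Big\|\le\big(f'_+(t_j)-f'_-(t_{j-1})\big)B_j .
\]
\end{lemm}

\begin{proof}
Put $s_{(0)}=t_{j-1}$ and $s_{(n_j+1)}=t_j$. For $0\le l\le n_j$ and $t\in[s_{(l)},s_{(l+1)}]$,
\begin{equation}\label{eq:bridge}
\Big\|\bm M_{j,l}-\frac{t-t_{j-1}}h\bm S_j\Big\|\le B_j .
\end{equation}
Indeed, the left side is convex in $t$, and each endpoint value is zero or occurs in the definition of $B_j$.

Let $d^-=f'_-(t_{j-1})$ and $d^+=f'_+(t_j)$. For $y\in[d^-,d^+]$, let $l(y)$ be the number of $l$ with $d_l\le y$, and let $t(y)=t_{j-1}+|\{t\in I_j:f'_+(t)\le y\}|$. Monotonicity of $\partial f$ gives $s_{(l(y))}\le t(y)\le s_{(l(y)+1)}$. Every $x\in[d^-,d^+]$ equals $d^+-\int_{d^-}^{d^+}\one\{x\le y\}\,dy$. Applying this to $d_l$ and to $f'_+(t)$ gives
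\[
\frac1n\sum_ld_l\bm z_{(l)}=d^+\bm S_j-\int_{d^-}^{d^+}\bm M_{j,l(y)}\,dy,\qquad
\frac{f(t_j)-f(t_{j-1})}h=d^+-\int_{d^-}^{d^+}\frac{t(y)-t_{j-1}}h\,dy .
\]
Multiply the second identity by $\bm S_j$, subtract, and use \eqref{eq:bridge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
Let $\alpha_i$ be the right derivative of $u_i$ at $s_i$. We first show that each group satisfies
\begin{equation}\label{eq:graderr}
\Big\|\frac1n\sum_{i\in\mathcal G}(\alpha_i-a_i)\bm z_i\Big\|\le D(\mathcal G).
\end{equation}
For $f=u$ and for $f=\phi$, convexity and $\phi\le f\le\psi$ give
\[
f'_+(t_j)\le\frac{\psi(t_{j+1})-\phi(t_j)}h,\qquad
f'_-(t_{j-1})\ge\frac{\phi(t_{j-1})-\psi(t_{j-2})}h .
\]
So $f'_+(t_j)-f'_-(t_{j-1})\le\omega_j/2$ for the weights \eqref{eq:weights}. Both $\alpha_i$ and $a_i$ are non-decreasing along the list of a cell. With $F_j=(u-\phi)(t_j)\in[0,\gamma_j]$, two applications of Lemma~\ref{le:cell} yield
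\[
\Big\|\frac1n\sum_{i\in\mathcal G:\,s_i\in I_j}(\alpha_i-a_i)\bm z_i-\frac{F_j-F_{j-1}}h\bm S_j\Big\|\le\omega_jB_j .
\]
The same inequality holds for the alternative weights. In that case, write $(u-\phi)'$ on the cell as a difference of two continuous non-decreasing functions whose increments add up to its total variation. Extend them as constants and apply the lemma to their integrals. Now \eqref{eq:graderr} follows from summation by parts:
\[
\sum_{j=1}^K(F_j-F_{j-1})\bm S_j=\sum_{j=0}^KF_j(\bm S_j-\bm S_{j+1}).
\]

Next, put $\bm\Delta=\ws-\wh$ and $s_i^*=s_i(\ws)$. By optimality, there are $\alpha_i^*\in\partial u_i(s_i^*)$ with $\lambda\ws+\frac1n\sum_i(\alpha_i^*\bm z_i+\bm c_i)=\bm0$. Hence
\[
\lambda\|\bm\Delta\|^2+\gh^\top\bm\Delta=\frac1n\sum_i(a_i-\alpha_i^*)(s_i^*-s_i).
\]
For an instance in a group, the summand is at most $(a_i-\alpha_i)\bm z_i^\top\bm\Delta$ by monotonicity of $\partial u_i$. For any other instance, the subgradient inequalities bound it by
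\[
\phi_i(s_i^*)-\phi_i(s_i)+u_i(s_i)-u_i(s_i^*)\le\psi_i(s_i)-\phi_i(s_i).
\]
By \eqref{eq:graderr}, there is thus a vector $\bm e$ with $\|\bm e\|\le D$ and $\lambda\|\bm\Delta\|^2+(\gh+\bm e)^\top\bm\Delta\le\Gamma$. Completing the square gives
\[
\Big\|\ws-\bm m(\wh)+\frac{\bm e}{2\lambda}\Big\|^2\le\frac{\|\gh+\bm e\|^2}{4\lambda^2}+\frac\Gamma\lambda ,
\]
and the triangle inequality finishes the proof.
\end{proof}

Corollary~\ref{co:score} follows by the Cauchy--Schwarz inequality.

\subsection*{Proof of Theorem~\ref{th:rate} (size of the radius)}

Here $C$ denotes constants of the kind allowed in the theorem. The main difficulty is that the fitted scores are dependent. We show that their local fluctuations nevertheless have the same order as those of independent scores.

For $J\subseteq[n]$, delete the terms $i\in J$ from the surrogate objective, keeping the factor $1/n$. Let $\wb^J$ be the projection of the resulting minimizer onto $\mathcal N$, and let $\wb=\wb^\emptyset$. Adding an $a$-Lipschitz convex function to a $\lambda$-strongly convex function moves the minimizer by at most $a/\lambda$. Since projection is non-expansive,
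\begin{equation}\label{eq:stab}
R\,\|\wb^J-\wb^{J'}\|\le\tau:=\frac{4(L+1)R^2}{\lambda n}\qquad(J'\subseteq J,\ |J|\le4).
\end{equation}
Let $\nu$ be the empirical probability measure of the scores $\bar s_i=s_i(\wb)$. For an interval $I$ and fixed $\bm w$, let $H_I(\zeta,\bm w)$ be the vector $(1,\bm z)\one\{s(\bm w)\in I\}\in\RR^{d+1}$ minus its expectation over $\zeta$. Define
\[
X(I)=\frac1n\sum_iH_I(\zeta_i,\wb).
\]
The first coordinate shows that $\nu(I)\le A|I|+\|X(I)\|$.

\begin{lemm}\label{le:moment}
Every non-random bounded interval with $|I|\ge1/n$ satisfies $\EE\|X(I)\|^4\le C|I|^2/n^2$.
\end{lemm}

\begin{proof}
Put $\pi=\min\{|I|,1\}\ge1/n$. Write $H_I(\zeta_i,\wb)=\xi_i+\theta_i$ with $\xi_i=H_I(\zeta_i,\wb^{\{i\}})$.

Fix indices $i_1,\dots,i_4$, let $J$ be the set of their distinct values, and let $\kappa=|J|$. Condition on the instances outside $J$, which fixes $\wb^J$. For $i\in J$, split $\xi_i=\xi_i^0+\xi_i^1$ with $\xi_i^0=H_I(\zeta_i,\wb^J)$. By \eqref{eq:stab} and the density bound,
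\begin{align*}
\|\xi_i^0\|&\le V_0(\zeta_i):=C\big(\one\{s_i(\wb^J)\in I\}+\pi\big),\\
\|\xi_i^1\|,\ \|\theta_i\|&\le V_1(\zeta_i):=C\big(\one\{s_i(\wb^J)\text{ is within $\tau$ of an endpoint of }I\}+\tau\big).
\end{align*}
These envelopes are bounded by $C$ and are conditionally independent for distinct indices. Their conditional means are at most $C\pi$ and $C/n$, respectively.

There are at most $Cn^\kappa$ tuples with $\kappa$ distinct values, and each has $\EE\prod_l\|\theta_{i_l}\|\le Cn^{-\kappa}$. Therefore $\EE\|\sum_i\theta_i\|^4\le C$.

The quantity $\|\sum_i\xi_i\|^4$ is the sum of $\langle\xi_{i_1},\xi_{i_2}\rangle\langle\xi_{i_3},\xi_{i_4}\rangle$ over all tuples. Expand each product into 16 terms using the splitting above. Suppose that exactly $\kappa'$ distinct indices occur with superscript $1$ in a term. Its expectation is then at most $C\pi^{\kappa-\kappa'}n^{-\kappa'}$ in absolute value. Summed over the tuples, the terms with $\kappa-\kappa'\le2$ contribute at most $C(n\pi)^2$.

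The other terms have expectation zero. There are two cases.
\begin{itemize}
\item If $\kappa'=0$ and $\kappa\ge3$, some index $i$ occurs exactly once. Only the centered factor $\xi_i^0$ depends on $\zeta_i$, so integrating over $\zeta_i$ gives zero.
\item If $\kappa'=1$ and $\kappa=4$, let $\xi_i^1$ be the exceptional factor. The other three factors do not depend on $\zeta_i$. The integral of $\xi_i^1$ over $\zeta_i$ is zero, because neither $\wb^{\{i\}}$ nor $\wb^J$ depends on $\zeta_i$.
\end{itemize}
Thus $\EE\|nX(I)\|^4\le C(n\pi)^2$.
\end{proof}

\begin{lemm}\label{le:sup}
For a non-random bounded interval $U$ and $t\in\RR$, define
\[
\Lambda(U)=\sup_{I\subseteq U}\|X(I)\|,\qquad
\Theta(t)=\sup_{\delta\ge0}\big\{\nu([t-\delta,t+\delta])-8A\delta\big\},
\]
where $I$ ranges over intervals. Then $\EE\Lambda(U)\le C(\sqrt{|U|/n}+1/n)$ and $\EE\Theta(t)\le C/n$.
\end{lemm}

\begin{proof}
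Enlarging $U$ by length $1/n$, we may assume that it is half-open and $|U|\ge1/n$. Bisect it repeatedly down to the level $l_0$ at which the pieces have length in $[1/n,2/n)$. Let $Y_l$ be the largest $\|X(I)\|$ among the $2^l$ pieces of level $l$. Lemma~\ref{le:moment} gives
\[
\EE Y_l\le\big(C2^l(2^{-l}|U|/n)^2\big)^{1/4}\le C2^{-l/4}\sqrt{|U|/n}.
\]
Each $I\subseteq U$ is a disjoint union of at most two pieces per level and at most two remainders. A remainder $I''$ lies in a piece $I'$ of level $l_0$, so $\|X(I'')\|\le C(\nu(I')+A|I'|)\le C(Y_{l_0}+1/n)$. Summing over the levels proves the first claim.

For the second, let $U_l=[t-2^l/n,t+2^l/n]$ for $l\ge0$. The smallest $U_l$ containing $[t-\delta,t+\delta]$ has length at most $4\delta+2/n$. Also, $\nu(U_l)\le2A|U_l|+(\|X(U_l)\|-A|U_l|)_+$. Using $(x-a)_+\le x^4/a^3$ and Lemma~\ref{le:moment},
\[
\EE\Theta(t)\le\frac{4A}n+\sum_{l\ge0}\frac C{n^2|U_l|}\le\frac Cn.\qedhere
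\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The left inequality follows from Theorem~\ref{th:ball} and $\|\wh-\bm m(\wh)\|\le r(\wh)$. We prove the right inequality in four steps.

\emph{Step 1: the projection has little effect.}
By (A3), $u$ is almost surely differentiable at $s(\bm w_0)$. So $\nabla P(\bm w_0)$ is an average of independent, bounded, centered vectors. Strong convexity gives $\EE\|\ws-\bm w_0\|^2\le\lambda^{-2}\EE\|\nabla P(\bm w_0)\|^2\le C/n$. Theorem~\ref{th:ball} at $\wt$, with no groups and $\gh=\bm0$, gives $\|\wt-\ws\|^2\le\varepsilon/\lambda$. Since $(x-\rho)_+\le x^2/(4\rho)$,
\begin{equation}\label{eq:proj}
\EE\|\wt-\wb\|\le\frac{\EE\|\wt-\bm w_0\|^2}{4\rho}\le C(K^{-2}+n^{-1}).
\end{equation}
From now on, let $\delta=R(\|\wh-\wt\|+\|\wt-\wb\|)$. Both $s_i=s_i(\wh)$ and $s_i(\wt)$ are within $\delta$ of $\bar s_i$.

\emph{Step 2: the discrepancy.}
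For $0\le j\le K+1$, put $\Lambda_j=\Lambda([t_{j-2},t_{j+1}])+\Theta(t_j)$. These variables do not depend on $\wh$, and $\EE\Lambda_j\le C(nK)^{-1/2}$ because $n\ge K$. For $t\in[t_{j-1},t_j]$ we have
\[
\nu([t-\delta,t+\delta])\le16A\delta+\Lambda_j .
\]
If $\delta\le h$, this follows from the definition of $\Lambda$. Otherwise the interval lies in $[t_j-2\delta,t_j+2\delta]$, and it follows from the definition of $\Theta$.

Let $\mathcal P$ be any set with $\{i:t_{j-1}\le s_i<t\}\subseteq\mathcal P\subseteq\{i:t_{j-1}\le s_i\le t\}$. It differs from $\{i:\bar s_i\in[t_{j-1},t)\}$ only in instances whose $\bar s_i$ is within $\delta$ of $t_{j-1}$ or $t$. With $\bm p=\bm p_{\wb}$, it follows that
\[
\Big\|\frac1n\sum_{i\in\mathcal P}\bm z_i-\int_{t_{j-1}}^t\bm p\Big\|\le C(\delta+\Lambda_j).
\]
This applies to $\bm S_j$ with $t=t_j$, including $j=0$ and $j=K+1$. It also applies to $\bm M_{j,l-1}$ and $\bm M_{j,l}$ with $t=s_{(l)}$. As $\bm p$ is $A$-Lipschitz,
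\[
\Big\|\int_{I_{j+1}}\bm p-\int_{I_j}\bm p\Big\|\le Ah^2,\qquad
\Big\|\int_{t_{j-1}}^t\bm p-\frac{t-t_{j-1}}h\int_{I_j}\bm p\Big\|\le Ah^2 .
\]
Consequently,
\[
B_j\le C(h^2+\delta+\Lambda_j),\qquad
\|\bm S_{j+1}-\bm S_j\|\le C(h^2+\delta+\Lambda_j+\Lambda_{j+1}).
\]

The weights in $D$ are non-random, and their total $\sum_j\gamma_j/h+\sum_j\omega_j$ is at most $CK^{1-k}$. For $k\ge2$ this is immediate. For $k=1$, let $v_j\in[-L,L]$ be the slope of the chord of $\phi$ over $I_j$. Then $\omega_j\le4\varepsilon/h+2(v_{j+1}-v_{j-1})$, and the last term telescopes to at most $8L$. Together with \eqref{eq:proj}, we obtain
\[
D\le C\|\wh-\wt\|+\Xi_1,\qquad
\EE\,\Xi_1\le CK^{1-k}\big(K^{-2}+(nK)^{-1/2}\big)\le C\varrho_k(n,K),
\]
where $\Xi_1$ depends on neither $\wh$ nor the subgradients.

\emph{Step 3: the surrogate gradient.}
Optimality of $\wt$ gives $\tilde a_i\in\partial\phi(s_i(\wt))$ such that
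\[
\gh=\lambda(\wh-\wt)+\frac1n\sum_i(a_i-\tilde a_i)\bm z_i .
\]
For $k\ge2$, this implies $\|\gh\|\le(\lambda+LR^2)\|\wh-\wt\|$. For $k=1$, let $\mu$ be the distributional second derivative of $\phi$, a non-negative measure of mass at most $2L$. Then $|a_i-\tilde a_i|\le\mu([\bar s_i-\delta,\bar s_i+\delta])$. By Fubini's theorem,
\[
\frac1n\sum_i|a_i-\tilde a_i|\le\int\nu([t-\delta,t+\delta])\,\mu(dt)\le16AL\delta+\int\Theta\,d\mu .
\]
By Lemma~\ref{le:sup} and \eqref{eq:proj}, in both cases $\|\gh\|\le C\|\wh-\wt\|+\Xi_2$, where $\Xi_2$ depends only on the data and $\EE\,\Xi_2\le C\varrho_k(n,K)$.

\emph{Step 4: conclusion.}
Substituting into \eqref{eq:r} gives $r(\wh)\le C\|\wh-\wt\|+\Xi_3$ with $\EE\,\Xi_3\le C\varrho_k(n,K)$. The left inequality at $\wt$ then gives $\|\wt-\ws\|\le2\Xi_3$. Hence also $r(\wh)\le C\|\wh-\ws\|+(2C+1)\Xi_3$, and we take $\Xi=(2C+1)\Xi_3$.
\end{proof}

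\subsection*{Proof of Theorem~\ref{th:lower} (lower bounds)}

\begin{proof}
The constants implicit in $\gtrsim$, $\lesssim$ and $\asymp$ depend only on $k$ and $\lambda$.

\emph{A family of losses.}
Let $u_0(s)=\log(1+e^{-s})$ and $N=6K$. Divide $[0,1]$ into equal intervals $J_1,\dots,J_N$. Fix a non-zero smooth function $\beta\ge0$ supported in $(0,1)$, scaled so that its derivatives of orders $1,\dots,k+1$ are at most $\min_{[0,1]}u_0''$ in absolute value. Define
\[
\beta_j(t)=N^{-k-1}\beta(Nt-j+1),\qquad
u_\sigma=u_0+\sum_j\sigma_j\beta_j\quad(\sigma\in\{0,1\}^N).
\]
Then $0\le u_\sigma''\le1$, and $u_\sigma\in\mathcal C_k$ for some $L$ depending only on $k$.

Let $\mathcal A=\{\sigma:u_\sigma\in\mathcal U\}$. We claim that there is a set $Q\subseteq[N]$ with $|Q|\ge N/4$ on which the members of $\mathcal A$ realize every binary pattern.

In case (a), let $Q$ index the intervals on which $\psi$ is affine, so that $|Q|\ge5K$. Let $\sigma$ be supported on $Q$. Clearly $u_\sigma\ge u_0\ge\phi$. On each interval indexed by $Q$, the function $u_\sigma$ is convex and equals $u_0\le\psi$ at both ends, so $u_\sigma\le\psi$ there. Elsewhere $u_\sigma=u_0$. Hence $\sigma\in\mathcal A$.

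In case (b), choose the class $\mathcal U$ so that $|\mathcal A|\ge2^{N-K}=2^{5N/6}$. The entropy bound gives $\sum_{i\le N/4}\binom Ni\le2^{0.82N}<|\mathcal A|$. By the Sauer--Shelah lemma \cite{sauer}, a family larger than this sum realizes every pattern on some set of more than $N/4$ coordinates. This proves the claim.

Fix $\sigma^0,\sigma^1\in\mathcal A$ that are identically $0$ and identically $1$ on $Q$, respectively.

\emph{A family of distributions.}
Let $b$ have the density that equals $1/2$ on $[0,1]$ and falls linearly to zero at $-1$ and $2$. For a $1$-Lipschitz function $q:\RR\to[-1,1]$, draw $z\in\{-1,1\}$ with $\EE[z\mid b]=q(b)$, and set $c=-u'_{\sigma^0}(b)z$. The sub-densities of $b$ on the events $z=\pm1$ are bounded and Lipschitz, uniformly in $q$. Thus (A2) holds, and the density conditions in (A3) hold for all $w\in\RR$ with an absolute constant $A$.

If instance $i$ has loss $u_{\sigma(i)}$, then
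\[
P'(0)=\frac1n\sum_iz_i\,(u_{\sigma(i)}-u_{\sigma^0})'(b_i),\qquad
|w^*|\ge\frac{|P'(0)|}{\lambda+1},
\]
since $P''\le\lambda+1$. The common loss $u_{\sigma^0}$ gives $w^*=0$. To bound either diameter from below, it therefore suffices to find admissible losses that make $|P'(0)|$ large.

\emph{Separate losses.}
Put $f=u_{\sigma^1}-u_{\sigma^0}$. Assign $\sigma^1$ either to all instances with $z_if'(b_i)>0$ or to all instances with $z_if'(b_i)<0$, and assign $\sigma^0$ to the rest. One of these two choices has $|P'(0)|\ge\frac1{2n}\sum_i|f'(b_i)|$. So for every $q$,
\[
\EE\diam\mathcal S_{\rm ind}(\mathcal U)\gtrsim\sum_{j\in Q}\int|\beta_j'|\gtrsim N^{-k}.
\]

\emph{A common loss.}
For the common loss $u_\sigma$ we have $P'(0)=\sum_j(\sigma_j-\sigma_j^0)Z_j$, where $Z_j=\frac1n\sum_iz_i\beta_j'(b_i)$. We consider two choices of $q$.

First, let $q(0)=0$, let $q$ have slope $\sigma_j^1-\sigma_j^0$ on $J_j$, and let it have slope zero outside $[0,1]$. Taking $\sigma=\sigma^1$ and integrating by parts,
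\[
\EE P'(0)=\frac12\sum_j(\sigma_j^1-\sigma_j^0)\int q\beta_j'=-\frac12\sum_j(\sigma_j^1-\sigma_j^0)^2\int\beta_j .
\]
Since $\int\beta_j\asymp N^{-k-2}$, this gives $\EE\diam\mathcal S(\mathcal U)\gtrsim N^{-k-1}$.

Second, let $q=0$. Given $b_1,\dots,b_n$, the $Z_j$ are independent and symmetric. Choose $\sigma\in\mathcal A$, as a function of $(Z_j)_{j\in Q}$ only, so that $\sigma_j=\one\{Z_j>0\}$ on $Q$. The coordinates outside $Q$ contribute zero in expectation, and hence $\EE P'(0)=\frac12\sum_{j\in Q}\EE|Z_j|$.

The variable $Y=nN^kZ_j$ is a sum of $n$ independent symmetric terms whose second and fourth moments are of order $1/N$. With $x=n/N$, we get $\EE Y^2\asymp x$ and $\EE Y^4\lesssim x+x^2$. H\"older's inequality gives
\[
\EE|Y|\ge\frac{(\EE Y^2)^{3/2}}{(\EE Y^4)^{1/2}}\gtrsim\min\{x,\sqrt x\}.
\]
Therefore $\EE\diam\mathcal S(\mathcal U)\gtrsim N^{-k}\min\{1,\sqrt{N/n}\}$.

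The better of the two choices of $q$ gives $\EE\diam\mathcal S(\mathcal U)\gtrsim\varrho_k(n,K)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:secure} (protocol for the center and the radius)}

\begin{proof}
We clear public denominators by scaling and take the plaintext modulus large enough to avoid overflow. All data-dependent values stay encrypted. A choice between $a$ and $b$ according to an encrypted bit $e$ is computed as $a+e(b-a)$.
\begin{enumerate}
\item Compute the scores with $O(nd)$ multiplications. Compare each score with the breakpoints of $\phi$, as in \cite{takada}, and evaluate $a_i=\phi'_+(s_i)$. This takes $O(nK)$ comparisons and $O(n)$ multiplications, because the coefficients of the active piece are public linear functions of the comparison bits. Form $\gh$ and $\bm m(\wh)$ with $O(nd)$ further multiplications.
\item Create a record with key $s_i$ and vector $\bm z_i/n$ for each instance, and a marker with key $t_j$ for each $0\le j\le K$. Attach the original position to each record and marker. Sort by key, placing markers first among equal keys. The instances of $I_j$ now lie in order between the markers $t_{j-1}$ and $t_j$. Ties among instances need no attention, since $a_i$ is a function of $s_i$.
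\item Scan forward, carrying the key of the last marker and a running vector sum that is reset at markers. Each instance stores $t_{j-1}$, $\bm M_{j,l-1}$ and $\bm M_{j,l}$, and the marker $t_j$ stores $\bm S_j$. Scan backward to copy $\bm S_j$ to the instances of $I_j$.
\item For each instance, compute the squares of its two norms in the definition of $B_j$. Scan forward with a running maximum that is reset at markers, storing $B_j^2$ at the marker $t_j$. Then sort by original position, which returns the markers to public locations.
\item Compute $B_j$, $\|\bm S_{j+1}-\bm S_j\|$ and $\|\gh\|$ from their squares by binary search, rounding upward. Combine them with the public weights according to \eqref{eq:r}. The weights are non-negative, so rounding preserves the guarantee.
\end{enumerate}
Batcher's network \cite{batcher} performs each sort with $O((n+K)\log^2(n+K))$ compare-and-swap steps at fixed positions. Each such step, and each position in a scan, costs $O(1)$ comparisons and $O(d)$ multiplications. The $2K+2$ square roots cost $O(Kn_{\rm bit})$ operations of each type. This gives the stated totals. The sequence of operations depends only on public parameters, so security follows from \S\ref{sec:crypto}.
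\end{proof}

\end{document}
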